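# Finite-Time Collapse of Constraint Controlled Sampling: A Sharp Criterion and the Blow-up Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint controlled gradient flow of Liu, Tong and Liu samples under a moment constraint $\mathbb E_q[g]\le0$. It runs Langevin dynamics with a feedback multiplier that forces the violation to decay exponentially. Its guarantees presuppose that this multiplier stays finite, and we determine when it does. For a confining Morse function $g$, the flow exists for all time from every initial density if and only if $g\le0$ at every local minimum of $g$. If these inequalities are strict, it converges linearly, with no assumption along the trajectory. If some local minimum is infeasible, then for every target and every control coefficient there are initial densities that collapse to finitely many atoms in finite time, despite the Brownian noise. For generic $g$ we compute the blow-up exponent of every collapsing solution. It has a phase transition between a self-similar Gaussian regime governed by the minima of $g$ and a regime governed by its saddles.

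## 1 Introduction

Fairness and safety requirements in Bayesian inference lead to the problem

$$\min_q\ \mathrm{KL}(q\,\|\,p_0^*)\quad\text{s.t.}\quad\mathbb E_q[g]\le0, \tag{1}$$

where $p_0^*$ is a density on $\mathbb R^d$ and $g$ is usually nonconvex. Liu et al. (2021) proposed the *constraint controlled gradient flow* (CCGF) for (1). Write $b=\nabla\log p_0^*$ and $Lf=\Delta f+b\cdot\nabla f$. The Langevin version of CCGF is

$$d\theta_t=(b-\lambda_t\nabla g)(\theta_t)\,dt+\sqrt2\,dW_t,\qquad \lambda_t=\frac{\big(\alpha\,\mathbb E_{q_t}[g]+\mathbb E_{q_t}[Lg]\big)_+}{\mathbb E_{q_t}|\nabla g|^2}, \tag{2}$$

where $q_t$ is the law of $\theta_t$ and $\alpha>0$. This multiplier guarantees $\mathbb E_{q_t}[g]\le e^{-\alpha t}\mathbb E_{q_0}[g]$ for as long as it is defined. We ask: *for which constraints can the flow keep this promise, and what happens when it cannot?*

There are reasons to expect that it always can. Problem (1) is convex in $q$. The denominator in (2) is positive at every density, and the noise keeps $q_t$ spread over all of $\mathbb R^d$. Liu et al. accordingly treat boundedness of $\lambda_t$ as a mild regularity condition (their Assumption 2.8).

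However, the only way for the feedback to lower $\mathbb E[g]$ faster is to raise $\lambda_t$, which also deepens every well of $g$. Mass trapped in a bad well must then be squeezed ever harder to meet the schedule.

**Our Contribution** i) We show that every finite-time singularity of (2) is a collapse onto the local minima of $g$ (Theorem 2.2). ii) We give a necessary and sufficient condition on $g$ that rules out collapse, and show that its strict form alone implies linear convergence (Theorems 2.3 and 2.4). iii) We determine the rate of blow-up and, in one of its two regimes, the limiting profile (Theorems 2.7 and 2.8).

**Overview of the Blow-up Law**

The following heuristic explains the rate. Suppose that $\lambda_t\approx1/(\gamma(T-t))$ near the collapse time $T$. Along a Hessian eigenvector of a well, with eigenvalue $a$, the variance solves $\dot v=2-2a\lambda_tv$. Hence $v\approx2\gamma(T-t)/(2a-\gamma)$. The schedule prescribes how much of $\mathbb E[g]$ these variances must hold, and this gives an equation for $\gamma$, with root $\gamma_0$.

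Meanwhile, a saddle whose negative eigenvalues sum to $-u$ retains mass of order $(T-t)^{u/\gamma}$. The schedule allows only $O(T-t)$, so $\gamma\le u$. We prove that the true exponent is $\min(\gamma_0,u)$.

## 2 Main Results

Section 2.1 fixes the setting. Section 2.2 gives the criterion for collapse and Section 2.3 its rate. All proofs are in the appendices.

### 2.1 Review of the Constraint Controlled Flow

**Assumption 2.1.** *The functions $-\log p_0^*$ and $g$ are smooth, with bounded second and third derivatives. Each is the sum of a strongly convex function and a smooth compactly supported one. The critical points of $g$ are nondegenerate, and $\min g<0$. The initial density $q_0$ has finite moments of all orders and $\mathrm{KL}(q_0\|p_0^*)<\infty$.*

This assumption is in force throughout. Let

$$\Phi(\lambda)=-\log\mathbb E_{p_0^*}[e^{-\lambda g}],\qquad p_\lambda^*=p_0^*\,e^{-\lambda g+\Phi(\lambda)}.$$

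Since $\min g<0$, the concave function $\Phi$ has a maximizer $\lambda^*$ on $[0,\infty)$, and $q^*=p^*_{\lambda^*}$ solves (1). Put

$$m_t=\mathbb E_{q_t}[g],\qquad D_t=\mathbb E_{q_t}|\nabla g|^2,\qquad K_t=\mathrm{KL}(q_t\|p_0^*),\qquad I(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2 .$$

A *solution* of (2) on $[0,T)$ is required to have $D_t>0$ and $\lambda_t$ continuous. We use two relations from the proof of Theorem 2.7 of Liu et al. (2021):

$$\dot m_t\le-\alpha m_t\ \ (\text{with equality if }\lambda_t>0),\qquad \dot K_t=-I(q_t\|p^*_{\lambda_t})+\alpha\lambda_tm_t. \tag{3}$$

The second is the usual entropy dissipation formula. On compact subintervals of $[0,T)$ the drift is uniformly Lipschitz, so $K_t$ is absolutely continuous and the formula holds almost everywhere (Ambrosio et al., 2008; Bogachev et al., 2015).

The critical set $\mathcal Z$ of $g$ is finite. Let $\mathcal M$ be the set of local minima. We call the points of $\mathcal S=\mathcal Z\setminus\mathcal M$ *saddles*, including any local maxima. Write $H_z=\nabla^2g(z)$, and let $\varphi_s$ be the flow of $\dot x=-\nabla g(x)$.

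### 2.2 Convergence or Collapse

**Theorem 2.2.** *Equation (2) has a unique maximal solution, on an interval $[0,T)$. If $T<\infty$, then $\theta_t$ converges almost surely to a point $\theta_T\in\mathcal M$ as $t\uparrow T$. Moreover,*

$$w_z:=\mathbb P(\theta_T=z)>0\ \text{ for every }z\in\mathcal M,\qquad m_T:=\sum_{z\in\mathcal M}w_z\,g(z)>0,$$

*and there is $c>0$ such that $\lambda_t\ge c/(T-t)$ near $T$.*

We call the case $T<\infty$ *collapse*. The limit is atomic and still violates the constraint. Atoms at saddles would also make $D_t$ vanish, but they never form. The next theorem shows that saddles cannot cause blow-up in infinite time either.

**Theorem 2.3.** *Suppose that $g(z)<0$ for all $z\in\mathcal M$, or that $m_0\le0$. Then for every $\alpha>0$ we have $T=\infty$ and $\sup_t\lambda_t<\infty$, and there are $c,C>0$ such that*

$$\mathrm{KL}(q_t\|q^*)\le Ce^{-ct}\qquad\text{for all }t\ge0.$$

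The constants may depend on $q_0$. Theorem 2.10 of Liu et al. (2021) assumes a log-Sobolev inequality along the trajectory and restricts $\alpha$ in terms of its constant. Neither condition is needed here.

**Theorem 2.4.** *(a) Suppose that $g(z)>0$ for some $z\in\mathcal M$. For every $\alpha>0$, every $q_0$ with $\mathbb E_{q_0}|\theta-z|^2$ sufficiently small collapses, with $m_T\ge g(z)/2$.*

*(b) Let $\bar g(x)=\lim_{s\to\infty}g(\varphi_s(x))$, and suppose that $\bar m:=\mathbb E_{q_0}[\bar g]>0$. For all sufficiently large $\alpha$, the flow collapses, with $T\le\alpha^{-1}\log(2m_0/\bar m)$ and $m_T\ge\bar m/2$.*

Part (b) needs no concentration of $q_0$. It applies, for instance, to $q_0=p_0^*$ whenever gradient descent on $g$ from a sample of $p_0^*$ ends infeasible on average. Theorems 2.2 and 2.4(a) give the criterion.

**Corollary 2.5.** *Fix any $p_0^*$ and $\alpha>0$. CCGF exists for all time from every $q_0$ if and only if $\max_{z\in\mathcal M}g(z)\le0$.*

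### 2.3 The Rate of Collapse

Consider a collapsing solution. Let $a$ be the smallest eigenvalue among the matrices $H_z$, $z\in\mathcal M$. The function

$$\Psi(\gamma)=\sum_{z\in\mathcal M}w_z\operatorname{tr}\big[\gamma H_z(2H_z-\gamma I)^{-1}\big]$$

increases from $0$ to $\infty$ on $(0,2a)$. Define $\gamma_0\in(0,2a)$ by

$$\Psi(\gamma_0)=\alpha\,m_T. \tag{4}$$

For $z\in\mathcal S$, let $u_z$ be the sum of the absolute values of the negative eigenvalues of $H_z$. Put $u=\min_{z\in\mathcal S}u_z$.

**Assumption 2.6.** *The stable and unstable manifolds of $\varphi_s$ intersect transversally.*

This is the Morse–Smale condition. It is generic (Smale, 1961) and automatic when $d=1$.

**Theorem 2.7.** *Under Assumption 2.6, every collapsing solution satisfies*

$$\lim_{t\uparrow T}\ \frac{\int_0^t\lambda_r\,dr}{\log\frac1{T-t}}=\frac1{\min(\gamma_0,u)}.$$

*Without Assumption 2.6, the lower limit is still at least $1/\min(\gamma_0,u)$.*

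**Theorem 2.8.** *Suppose that Assumption 2.6 holds, $T<\infty$, and $\gamma_0<u$. Then $(T-t)\lambda_t\to1/\gamma_0$. For each $z\in\mathcal M$, conditionally on $\theta_T=z$,*

$$\frac{\theta_t-z}{\sqrt{T-t}}\ \Longrightarrow\ \mathcal N\Big(0,\ \gamma_0\big(H_z-\tfrac{\gamma_0}2I\big)^{-1}\Big).$$

On the same scale, the instantaneous target $p^*_{\lambda_t}$ restricted to the well has covariance $\gamma_0H_z^{-1}$. The sampler therefore stays out of equilibrium even inside each well.

Both regimes occur. Since $\Psi(\gamma)\ge d\gamma/2$, we have $\gamma_0\le2\alpha\max_{\mathcal M}g/d$, so every collapse with small $\alpha$ has $\gamma_0<u$. For the solutions of Theorem 2.4, $m_T$ is bounded below, so $\gamma_0\to2a$ as $\alpha\to\infty$. If $u<2a$, their exponent equals $u$ for all large $\alpha$. The rate is then set by saddles, which carry no mass in the limit.

## 3 Examples

**Choosing a Tolerance** In applications $g=\ell-\epsilon_0$, for a loss $\ell$ and a tolerance $\epsilon_0$. Problem (1) is solvable as soon as $\epsilon_0$ exceeds the lowest local minimum value of $\ell$. By Corollary 2.5, CCGF is globally defined for all initializations only when $\epsilon_0$ reaches the highest one.

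**Wells of Equal Curvature** Suppose that Assumption 2.6 holds and $H_z=aI$ for all $z\in\mathcal M$. Then (4) is explicit, and the limit in Theorem 2.7 is

$$\max\Big\{\frac1{2a}+\frac d{2\alpha m_T},\ \frac1u\Big\}.$$

The term $d/(2\alpha m_T)$ comes from the Brownian noise, which strengthens the singularity. If $u<2a$, the transition occurs at $\alpha m_T=dau/(2a-u)$.

## 4 Related Works, Limitations, Conclusion

**Primal-Dual vs. Constraint Control** Liu et al. (2021) suggest that CCGF needs intrinsically weaker conditions than their primal-dual flow. For existence, the opposite is true. By Lemma A.1(a), the primal-dual multiplier grows at most linearly for every $g$ considered here. Their theorems on CCGF are conditional and are not contradicted.

**Related Works** Chamon et al. (2024) analyze primal-dual Langevin sampling in discrete time. Work on multipliers of the form (2) has mostly excluded a vanishing denominator. In Eberle et al. (2017) the constraint is linear, so the denominator is constant. Briand et al. (2020) and Assadek (2026) impose nondegeneracy conditions on the constraint. Lempereur et al. (2026) assume existence when the moments move, and prove it for a regularized equation with fixed moments. Hong et al. (2026) obtain blow-up rates for McKean–Vlasov equations whose moments diverge, whereas all moments of (2) stay bounded.

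Several ideas used here are classical. Infeasible stationary points are a known obstacle for sequential quadratic programming (Nocedal & Wright, 2006), and fast cooling traps simulated annealing in local minima (Hajek, 1988). Our exclusion of saddles is a stable manifold argument, as in Lee et al. (2016). Inequality (8) below is an elementary form of the harmonic approximation of Witten (1982). Equation (4) is of Cramér–Lundberg type (Feller, 1971).

The link between escape rates and unstable Jacobians goes back to Bowen & Ruelle (1975). For autonomous Morse–Smale gradient flows, the rates $u_z$ appear in the correlation spectrum computed by Dang & Rivière (2019). We need a volume bound that is uniform over time-dependent perturbations, and we prove it directly (Lemma B.1).

**Limits and Future Directions** Our results concern the Langevin flow in continuous time and in the mean-field limit. They do not cover SVGD, finitely many particles, or degenerate critical points. When $\gamma_0\ge u$ we obtain the exponent, but not a pointwise limit for $(T-t)\lambda_t$. When $\max_{\mathcal M}g=0$ we prove global existence, but not convergence from infeasible starts.

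## A Proofs for the Criterion

Constants $c,C>0$ may change from line to line, and $\mathbb Ef$ means $\mathbb Ef(\theta_t)$. Assumption 2.1 gives $|\nabla g(x)|\asymp\operatorname{dist}(x,\mathcal Z)$. For each $z\in\mathcal Z$, fix a smooth cutoff $\chi_z$ with values in $[0,1]$ that equals $1$ near $z$. We take their supports to be disjoint small balls. Itô's formula gives

$$\tfrac d{dt}\mathbb Ef=\mathbb E[Lf]-\lambda_t\,\mathbb E[\nabla g\cdot\nabla f]. \tag{5}$$

### A.1 Basic estimates

Call $f\in C^2$ *tame* if $|\nabla f|\le C|\nabla g|$ and $|Lf|\le C(1+|x|^2)$. The functions $|\nabla g|^2$ and $\chi_z$ are tame.

**Lemma A.1.**

*(a) For any continuous schedule $\lambda_t\ge0$, each moment of $\theta_t$ is bounded, uniformly in $t$ and in the schedule.*

*(b) Equation (2) has a unique maximal solution, and $\lambda_tD_t\le C$.*

*(c) If $f$ is tame, then $t\mapsto\mathbb Ef$ is Lipschitz. If also $T<\infty$, then $f(\theta_t)$ converges almost surely as $t\uparrow T$.*

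*(d) If $T<\infty$, then $D_t\le C(T-t)$.*

*(e) If $K_t$ is bounded on $[0,T)$, then $T=\infty$ and $\lambda_t$ is bounded.*

*Proof.* (a) Choose $R$ such that $x\cdot\nabla g\ge c|x|^2$ and $x\cdot b\le-c|x|^2$ for $|x|\ge R$. For $f=(|x|-R)_+^k$ with $k\ge3$, we have $\nabla g\cdot\nabla f\ge0$ and $Lf\le C-cf$. Apply (5).

(b) The functions $g$, $Lg$ and $|\nabla g|^2$ have gradients of at most linear growth. So (2) is an ordinary differential equation for $\theta_t-\sqrt2W_t$ in $L^2(\mathbb P)$, whose right side is locally Lipschitz where $D>0$. It has a unique maximal solution. By (a), this solution extends past any finite time up to which $D_t$ stays bounded below. Also by (a), the numerator in (2) is bounded.

(c) The drift of $f(\theta_t)$ has expected absolute value at most $C(1+\lambda_tD_t)\le C$. Its martingale part is bounded in $L^2$ on bounded time intervals.

(d) The function $D_t$ is Lipschitz by (c), and it is not bounded below.

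(e) The variational formula for entropy gives
$$K_t\ge-1-\log\mathbb E_{p_0^*}\big[e^{-|\nabla g|^2/D_t}\big].$$
The right side tends to infinity as $D_t\to0$. So $D_t$ is bounded below, and (b) and (d) apply. ∎

### A.2 Collapse as perturbed gradient descent

In this subsection $T<\infty$. Put $s(t)=\int_0^t\lambda_r\,dr$. By (3), $K_t\le K_0+Cs(t)$, so Lemma A.1(e) gives $s(t)\to\infty$.

Fix a small $h>0$ and write $\varphi=\varphi_h$. Let $t_n$ be the first time at which $s=nh$, and put $\Delta_n=t_{n+1}-t_n$. Then $\sum_n\Delta_n\le T$. Regard $\lambda_t$ as a given function, and let $F_n$ be the random solution map of the SDE from $t_n$ to $t_{n+1}$. These maps are independent.

Call a $C^1$ diffeomorphism $F$ an *$\eta$-perturbation* if, for all $x$,

$$\|DF(x)-I\|\le\tfrac12,\qquad|F(x)-\varphi(x)|+\|DF(x)-D\varphi(x)\|\le\eta(1+|x|).$$

**Lemma A.2.** *Let $h$ be small enough, and let $\eta>0$. The following hold for all large $n$.*

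*(a) There is an event $\mathcal G_n$, determined by the increments of $W$ on $[t_n,t_{n+1}]$, on which $F_n$ is an $\eta$-perturbation. It satisfies $\mathbb P(\mathcal G_n^c)\le Ce^{-c/\Delta_n}$.*

*(b) Given the past up to $t_n$, the variable $\theta_{t_{n+1}}$ has a density bounded by $C\Delta_n^{-d/2}$. Its unconditional density is bounded below on compact sets.*

*Proof.* Let $\omega_n=\sup_{[t_n,t_{n+1}]}|W_t-W_{t_n}|$. For the solution $\theta^x_t$ started from $x$ at time $t_n$, Grönwall's inequality gives

$$|\theta_t^x-\varphi_{s(t)-nh}(x)|\le C\big(\Delta_n(1+|x|)+\omega_n\big),\qquad t_n\le t\le t_{n+1}. \tag{6}$$

The Jacobian $J(t,r)$ from time $r$ to time $t$ solves $\partial_tJ=(Db-\lambda_t\nabla^2g)(\theta_t^x)J$. Hence $\|J-I\|\le e^{C(h+\Delta_n)}-1\le\frac12$. Since $\nabla^2g$ is Lipschitz, $DF_n-D\varphi$ also obeys the bound in (6). Taking $\mathcal G_n=\{\omega_n\le c\eta\}$ proves (a).

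For (b), write $W_t-W_{t_n}$ as a Brownian bridge plus $\xi(t-t_n)/\Delta_n$, where $\xi\sim\mathcal N(0,\Delta_nI)$ is independent of the bridge. With the bridge and $x$ fixed,

$$\partial_\xi F_n(x)=\frac{\sqrt2}{\Delta_n}\int_{t_n}^{t_{n+1}}J(t_{n+1},r)\,dr.$$

This matrix is within $\sqrt2/2$ of $\sqrt2I$. So $\xi\mapsto F_n(x)$ is a diffeomorphism of $\mathbb R^d$ whose Jacobian determinant lies between two positive constants. The resulting density is continuous, positive and at most $C\Delta_n^{-d/2}$. Averaging preserves the upper bound and, by Fatou's lemma, gives a positive lower semicontinuous density. ∎

In particular $\sum_n\mathbb P(\mathcal G_n^c)<\infty$. So almost surely $\mathcal G_n$ holds for all large $n$, and $\mathbb P(\bigcap_{n\ge n_0}\mathcal G_n)>0$ for large $n_0$.

Around each $z\in\mathcal M$, fix a small open ball $O_z$ on which
$$|\varphi(x)-z|\le e^{-3ah/4}|x-z|,$$
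and let $O=\bigcup_zO_z$. We always take $\eta$ so small that $\eta$-perturbations map each $O_z$ into itself.

For a subspace $E$, let $\Pi_E$ be the orthogonal projection. A compact set $\Gamma$ is *$(E,\vartheta)$-flat* if every secant $v=x-y$, with $x,y\in\Gamma$, satisfies $|\Pi_{E^\perp}v|\le\vartheta|\Pi_Ev|$. Write $|\Gamma|_E$ for the Lebesgue measure of $\Pi_E\Gamma$ in $E$. For a sequence of $\eta$-perturbations, $F^n$ denotes the composition of the first $n$.

At a saddle $z$, let $E^u$ and $E^s$ be the negative and positive spectral subspaces of $H_z$. Let $Q=z+B^u\times B^s$, where $B^u$ and $B^s$ are the closed balls of radius $r$ in these subspaces.

**Lemma A.3.** *Let $z\in\mathcal S$ and $\delta>0$. If $r$ and then $\eta$ are small enough, the following hold for all $\eta$-perturbations.*

*(a) If $\Gamma\subset Q$ is $(E^u,1)$-flat, then so is $F(\Gamma)$. The map $F$ does not shorten the $E^u$-component of any secant of $\Gamma$, and*
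$$e^{(u_z-\delta)h}|\Gamma|_{E^u}\le|F(\Gamma)|_{E^u}\le e^{(u_z+\delta)h}|\Gamma|_{E^u}.$$

*(b) The set $Q_N=\{x:F^n(x)\in Q\text{ for }0\le n\le N\}$ satisfies*
$$ce^{-(u_z+\delta)hN}\le\operatorname{Leb}(Q_N)\le Ce^{-(u_z-\delta)hN}.$$

*Proof.* Translate $z$ to $0$ and let $A=e^{-hH_z}$. Given $\iota>0$, we can arrange that $F=A+e$ on $Q$, with $\operatorname{Lip}(e)\le\iota$ and $|e|\le\iota r$.

(a) A secant $v=v_u+v_s$ with $|v_s|\le|v_u|$ is mapped to $v'$ with $|v'-Av|\le2\iota|v_u|$. For small $\iota$ this gives $|v'_s|\le|v_u|\le|v'_u|$. The induced map $\Pi_{E^u}\Gamma\to\Pi_{E^u}F(\Gamma)$, followed by $A^{-1}$, is bi-Lipschitz with constants $1\pm2\iota$. Finally, $\det A|_{E^u}=e^{u_zh}$.

(b) Slice $Q$ by disks $\Gamma$ parallel to $E^u$, and put $\Gamma_n=F^n(\Gamma\cap Q_n)$. We claim that $\Pi_{E^u}\Gamma_n=B^u$ for all $n$.

Suppose this holds for $n$. By (a), $\Gamma_n$ is the graph of a $1$-Lipschitz map $\sigma:B^u\to B^s$. For $y'\in B^u$, the map
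$$y\mapsto A^{-1}\big(y'-\Pi_{E^u}e(y+\sigma(y))\big)$$
is a contraction of $B^u$ into itself. Its fixed point gives a point of $\Gamma_n$ whose image has $E^u$-component $y'$. The $E^s$-component of that image has norm at most $(\|A|_{E^s}\|+\iota)r\le r$. This proves the claim.

Now apply (a) $N$ times to $\Gamma\cap Q_N$, and integrate over the slices. ∎

### A.3 Proofs of Theorems 2.2–2.4

*Proof of Theorem 2.2.* Let $T<\infty$. By Lemma A.1(c) and (d), $|\nabla g(\theta_t)|\to0$ almost surely. Paths are continuous and $\mathcal Z$ is finite, so $\theta_t\to\theta_T\in\mathcal Z$.

Let $z$ be a saddle, and apply Lemma A.3 with $\delta<u_z$. Almost surely on $\{\theta_T=z\}$, there is a large $n_0$ such that $\mathcal G_n$ holds and $\theta_{t_n}\in Q$ for all $n\ge n_0$. Fix $n_0$ and condition on the increments of $W$ after $t_{n_0}$. If all these $\mathcal G_n$ hold, the points that stay in $Q$ forever form a Lebesgue null set. Since $\theta_{t_{n_0}}$ is independent of these increments and has a density, $\mathbb P(\theta_T=z)=0$.

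Let $z\in\mathcal M$. With positive probability, $\theta_{t_{n_0}}\in O_z$ and all later $\mathcal G_n$ hold. On this event $\theta_T=z$, so $w_z>0$.

If $m_t\le0$ at some time, then (3) shows that afterwards $m$ stays nonpositive and $K$ does not increase. This contradicts Lemma A.1(e). Hence $m_t>0$ on $[0,T)$. By uniform integrability, $m_t\to m_T\ge0$ and

$$\nu_t:=\alpha m_t+\mathbb E[Lg]\ \longrightarrow\ \nu:=\alpha m_T+\sum_{z\in\mathcal M}w_z\operatorname{tr}H_z>0. \tag{7}$$

So near $T$ we have $\lambda_t=\nu_t/D_t\ge c/(T-t)$. There $\dot m_t=-\alpha m_t$, which gives $m_T>0$. ∎

*Proof of Theorem 2.3.* Theorem 2.2 and (3) give $T=\infty$. We first show that $K_t$ is bounded. This follows from (3) if $m_t\le0$ at some time. We may therefore assume that $g<0$ on $\mathcal M$ and $0<m_t\le m_0e^{-\alpha t}$ for all $t$.

For a smooth compactly supported field $\xi$, completing the square and integrating by parts gives
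$$I(q\|p_\lambda^*)\ge\mathbb E_q\big[2\operatorname{div}\xi+2\xi\cdot(b-\lambda\nabla g)-|\xi|^2\big].$$
Take $\xi=\lambda Y$, where $Y=-\sum_{z\in\mathcal S}\chi_z\Pi_{E^u_z}\nabla g$. The terms of order $\lambda^2$ are nonnegative, because
$$-2Y\cdot\nabla g-|Y|^2=\sum_{z\in\mathcal S}(2\chi_z-\chi_z^2)\,|\Pi_{E_z^u}\nabla g|^2.$$
Therefore

$$I(q\|p^*_\lambda)\ge2\lambda\,\mathbb E_q[k],\qquad k:=\operatorname{div}Y+b\cdot Y. \tag{8}$$

The function $k$ is Lipschitz, equals $u_z>0$ at each saddle $z$, and vanishes on $\mathcal M$. Since $g<0$ on $\mathcal M$, there are $c_1,c_2>0$ with $k\ge c_1+c_2g$ on $\mathcal Z$. Comparing each point with its nearest critical point gives
$$k\ge c_1+c_2g-C(|\nabla g|+|\nabla g|^2)\quad\text{on }\mathbb R^d.$$
As $m_t>0$, there is $D_*>0$ such that $\mathbb Ek\ge c_1/2$ whenever $D_t\le D_*$.

When $D_t\le D_*$, (3) and (8) give $\dot K_t\le\lambda_t(\alpha m_t-c_1)$, which is nonpositive for large $t$. When $D_t>D_*$, we have $\lambda_t\le C/D_*$ and $\dot K_t\le Ce^{-\alpha t}$. Thus $K_t$ is bounded, and Lemma A.1(e) gives $\lambda_t\le\Lambda<\infty$.

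The remainder adapts the argument of Liu et al. (2021, Theorem 2.10). A bounded perturbation of a strongly convex potential satisfies a log-Sobolev inequality, with a constant depending only on the convexity and the size of the perturbation (Bakry–Émery and Holley–Stroock; see Bakry et al., 2014). So there is $c\in(0,\alpha)$ such that

$$I(q_t\|p^*_{\lambda_t})\ge c\,\mathrm{KL}(q_t\|p^*_{\lambda_t})\ge c\,\big(K_t+\lambda_tm_t-\Phi(\lambda^*)\big).$$

By (3), $\tilde K_t=K_t-\Phi(\lambda^*)$ satisfies
$$\tfrac d{dt}\tilde K_t\le-c\tilde K_t+(\alpha-c)\Lambda(m_0)_+e^{-\alpha t}.$$
Hence $\mathrm{KL}(q_t\|q^*)=\tilde K_t+\lambda^*m_t\le Ce^{-ct}$. ∎

*Proof of Theorem 2.4.* For $z\in\mathcal M$, take a small component of a sublevel set of $g$ around $z$. Let $\psi_z$ be a smooth function with values in $[0,1]$, compactly supported in this component, that equals $1$ near $z$ and is a nonincreasing function of $g$ on the component. Then $\psi_z$ is nondecreasing along $\varphi_s$. For $\ell\ge0$, put

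$$f=\min g+\sum_{z\in\mathcal M}(g(z)-\min g)\,\psi_z\circ\varphi_\ell .$$

The term indexed by $z$ is supported in the basin of $z$, where $g\ge g(z)$. Hence $f\le g$. Also $\nabla g\cdot\nabla f\le0$, and $Lf$ is bounded. By (3) and (5),

$$m_0e^{-\alpha t}\ \ge\ m_t\ \ge\ \mathbb E_{q_0}f+\int_0^t\mathbb E_{q_r}[Lf]\,dr\qquad(t<T). \tag{9}$$

(a) Take $\ell=0$ and put $\omega=\mathbb E_{q_0}|\theta-z|^2$. Let $\tilde\psi$ be a function of the same kind as $\psi_z$, supported in the interior of $\{\psi_z=1\}$. Then $|Lf|\le C(1-\tilde\psi)$, and (5) gives $\mathbb E[1-\tilde\psi]\le C(\omega+t)$. So for $t<\min(T,1)$, (9) yields

$$(g(z)+C\omega)e^{-\alpha t}\ge m_t\ge g(z)-C\omega-Ct^2.$$

Choose $t_*\in(0,1)$ with $g(z)-Ct_*^2>\max(e^{-\alpha t_*},\frac12)\,g(z)$. For small $\omega$, the display forces $T\le t_*$ and $m_T\ge g(z)/2$.

(b) Stable manifolds of saddles are Lebesgue null, so $f\to\bar g$ boundedly and almost everywhere as $\ell\to\infty$. Fix $\ell$ with $\mathbb E_{q_0}f\ge3\bar m/4$. By (9), there is $t_*>0$, independent of $\alpha$, such that $m_0e^{-\alpha t}\ge m_t\ge\bar m/2$ for $t<\min(T,t_*)$. The claim follows once $\alpha^{-1}\log(2m_0/\bar m)<t_*$. ∎

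## B Proofs for the Rate

### B.1 Escape from the saddles

A trajectory may linger near several saddles in turn. The next lemma shows that, under transversality, this does not slow the exponential rate of escape.

**Lemma B.1.** *Let Assumption 2.6 hold and let $0<\beta<u$. There are $\eta,C>0$ such that, for every sequence of $\eta$-perturbations and all $R\ge1$ and $N\ge0$,*

$$\operatorname{Leb}\{x:|x|\le R,\ F^N(x)\notin O\}\le CR^Ce^{-\beta hN}.$$

*Proof.* Say that a set *survives $N$ steps* if its image under $F^N$ misses $O$. Let $x$ be a point and $E$ a nonzero subspace. Call $(x,E)$ *leaky* if there are a bounded neighbourhood $V$ of $x$ and $\vartheta,\eta,C>0$ with the following property. For every sequence of $\eta$-perturbations and every $N$, each $(E,\vartheta)$-flat set $\Gamma\subset V$ that survives $N$ steps has $|\Gamma|_E\le Ce^{-\beta hN}$.

**Step 1: elementary properties.**

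(i) *If $(x,E')$ is leaky and $E'\subset E$, then $(x,E)$ is leaky.* Fix the coordinates in $E\cap E'^\perp$. The resulting slices of an $(E,\vartheta)$-flat set are $(E',\vartheta)$-flat, and Fubini's theorem applies.

(ii) *If $(\varphi(x),D\varphi(x)E)$ is leaky, then so is $(x,E)$. Leakiness is an open condition.* Put $E_1=D\varphi(x)E$. For small $V,\vartheta,\eta$, the set $F(\Gamma)$ lies near $\varphi(x)$ and its secants make an arbitrarily small angle with $E_1$. The induced map $\Pi_E\Gamma\to\Pi_{E_1}F(\Gamma)$ is uniformly bi-Lipschitz, and $F(\Gamma)$ survives $N-1$ steps of the shifted sequence. The same argument with the identity in place of $F$ proves openness.

(iii) *If $x$ is attracted to a minimum $z$, then every $(x,E)$ is leaky.* This is trivial for $x\in O_z$, and follows in general from (ii).

(iv) *Let $z$ be a saddle such that $(z,E^u_z)$ is leaky. If $x\in W^s(z)$ and $E+T_xW^s(z)=\mathbb R^d$, then $(x,E)$ is leaky.* Choose a complement $E'\subset E$ of $T_xW^s(z)$. The inclination lemma (Palis & de Melo, 1982) gives $(\varphi^n(x),D\varphi^n(x)E')\to(z,E^u_z)$. Apply (ii) and then (i).

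**Step 2: $(z,E^u_z)$ is leaky for every saddle $z$.** We use induction on the critical value $g(z)$. Take $Q$ from Lemma A.3, with $u_z-\delta>\beta$. The set

$$X=\{y\notin\operatorname{int}Q:\ \varphi^{-n}(y)\in Q\text{ for all }n\ge1\}$$

is a compact subset of $W^u(z)\setminus\{z\}$, on which $E_y=T_yW^u(z)$ varies continuously. Each $y\in X$ flows to a critical point of lower value. By Assumption 2.6, (iii), (iv) and the induction hypothesis, $(y,E_y)$ is leaky.

Cover $X$ by the interiors of finitely many closed balls $V_j$ that witness leakiness, with subspaces $E_j=E_{y_j}$ and apertures $\vartheta_j$. Take the balls so small that, for $y\in X\cap V_j$, the space $E_y$ lies in the cone of aperture $\vartheta_j/2$ about $E_j$.

Let $\Gamma\subset Q$ be $(E^u,1)$-flat and survive $N$ steps. It is covered by $\Gamma\cap Q_N$ and the compact sets

$$\Gamma^{(n)}=\{x\in\Gamma\cap Q_{n-1}:F^n(x)\notin\operatorname{int}Q\},\qquad1\le n\le N.$$

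Lemma A.3(a) gives

$$|\Gamma\cap Q_N|_{E^u}\le Ce^{-(u_z-\delta)hN},\qquad|\Gamma^{(n)}|_{E^u}\le e^{-(u_z-\delta)hn}\,|F^n\Gamma^{(n)}|_{E^u}. \tag{10}$$

We claim that there are $n_1$ and $\eta$, independent of $\Gamma$ and of the sequence, such that for $n\ge n_1$:

- $F^n\Gamma^{(n)}\subset\bigcup_jV_j$;
- every secant of $F^n\Gamma^{(n)}\cap V_j$ of length at most $1/n_1$ lies in the cone of aperture $\vartheta_j$ about $E_j$.

Otherwise, take counterexamples with $n_1\to\infty$ and $\eta\to0$. Along a subsequence, the offending points and their successive preimages converge to a point $y$ and its backward $\varphi$-orbit, which lies in $Q$. Thus $y\in X$, which excludes failure of the first assertion.

If the second fails, we may assume that $j$ is fixed and that the normalized secants converge to a unit vector $v$. By Lemma A.3(a), each earlier secant is at most $\sqrt2$ times as long as the last one. Hence $|D\varphi^{-i}(y)v|\le\sqrt2$ for all $i\ge1$. Modulo $TW^u(z)$, the maps $D\varphi^{-1}$ along the backward orbit converge to the expanding map $e^{hH_z}|_{E^s}$. So boundedness forces $v\in E_y$. This contradicts the choice of $V_j$ and proves the claim.

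Now restrict $\Gamma$ to a small neighbourhood of $z$ and decrease $\eta$, so that $\Gamma^{(n)}$ is empty for $n<n_1$. Cover each $F^n\Gamma^{(n)}\cap V_j$ by a bounded number of compact subsets of diameter at most $1/n_1$. Each piece is $(E_j,\vartheta_j)$-flat and survives $N-n$ steps. It is a Lipschitz graph over its projection to $E_j$, and $\dim E_j=\dim E^u$. Therefore $|F^n\Gamma^{(n)}|_{E^u}\le Ce^{-\beta h(N-n)}$. Summing (10) over $n$ gives $|\Gamma|_{E^u}\le Ce^{-\beta hN}$, which completes the induction.

**Step 3: conclusion.** By (iii) and (iv), every pair $(x,\mathbb R^d)$ is leaky. Every compact set is $(\mathbb R^d,\vartheta)$-flat, so compactness proves the lemma for any fixed radius.

For small $\eta$ we have $|F(x)|\le(1-c)|x|+C$. So the ball of radius $R$ is mapped into a fixed ball after $\ell=\lceil C\log R\rceil$ steps. Each inverse map multiplies volume by at most $2^d$, which gives the bound for $N\ge\ell$. For $N<\ell$ it is trivial after increasing $C$. ∎

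### B.2 Moment equations near collapse

Let $T<\infty$. By (7), $\lambda_t>0$ near $T$, so we may use $s=s(t)\ge s_0$ as the time variable. Primes denote $d/ds$. Put

$$\varepsilon(s)=1/\lambda_t,\qquad\tau(s)=T-t=\int_s^\infty\varepsilon,\qquad\rho(x)=\operatorname{dist}(x,\mathcal M),\qquad\mu(s)=\mathbb E\rho^3.$$

Then (2) and (5) become

$$D_t=\nu_t\,\varepsilon,\qquad(\mathbb Ef)'=-\mathbb E[\nabla g\cdot\nabla f]+\varepsilon\,\mathbb E[Lf]. \tag{11}$$

Taking $f=|\nabla g|^2$ gives $|D'|\le CD$. So $\varepsilon$ changes by at most a constant factor on intervals of bounded length, and $\Delta_{n+1}\asymp\Delta_n\asymp\varepsilon(nh)$.

Set $w_z=0$ for saddles. Lemma A.1(c) and (d), together with $\rho^2\le C|\nabla g|^2+C\sum_{z\in\mathcal S}\chi_z$, give

$$\varepsilon+|\mathbb E\chi_z-w_z|+\mathbb E\rho^2\le C\tau,\qquad\nu_t=\nu+O(\sqrt\tau). \tag{12}$$

For the last estimate, note that $\alpha g+Lg-\sum_{z\in\mathcal M}(\alpha g(z)+\operatorname{tr}H_z)\chi_z=O(\rho+\rho^2)$.

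**Lemma B.2.** *Under Assumption 2.6, for $0<\beta<\min(u,2a)$,*

$$\mu(s)\le Ce^{-\beta s}+C\int_{s_0}^se^{-\beta(s-r)}\varepsilon(r)^{3/2}\,dr.$$

*Proof.* Choose $\beta<\beta_1<\beta_2<u$. Take $\eta$ from Lemma B.1 for $\beta_2$, and take $n_0$ large. Let $\mathcal B_j=\mathcal G_j^c$ for $j>n_0$, and let $\mathcal B_{n_0}$ be the sure event. Decompose $\{\theta_{t_n}\notin O\}$ according to the last $j<n$ for which $\mathcal B_j$ occurs.

The term $j=n-1$ is at most $\mathbb P(\mathcal B_{n-1})$. For $j\le n-2$, condition on the past up to $t_{j+1}$ and on the increments after $t_{j+2}$. Then $\theta_{t_{j+2}}$ has density at most $C\Delta_{j+1}^{-d/2}$, and on the event considered $F_{j+2},\dots,F_{n-1}$ are $\eta$-perturbations. Use Lemma B.1 on $\{|\theta_{t_{j+2}}|\le R\}$, and Cauchy–Schwarz with Lemma A.1(a) on its complement. For every $k$, the $j$-th term is at most

$$C\,\mathbb P(\mathcal B_j)\,\Delta_{j+1}^{-d/2}R^Ce^{-\beta_2h(n-j)}+C_k\,\mathbb P(\mathcal B_j)^{1/2}R^{-k}.$$

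Take $R=e^{\iota(n-j)}$ with $\iota$ small, and then $k$ large. Since $\mathbb P(\mathcal B_j)\le Ce^{-c/\Delta_j}$ and $\Delta_{j+1}\asymp\Delta_j$, we obtain

$$\mathbb P(\theta_{t_n}\notin O)\le C\sum_{n_0\le j<n}\Delta_j^3\,e^{-\beta_1h(n-j)}.$$

Choose $p\in[\frac12,1)$ with $p\beta_1\ge\beta$. Hölder's inequality, Lemma A.1(a) and subadditivity of $x\mapsto x^p$ give

$$r_n:=\mathbb E\big[\rho(\theta_{t_n})^3;\ \theta_{t_n}\notin O\big]\le C\,\mathbb P(\theta_{t_n}\notin O)^p\le C\sum_{n_0\le j<n}\Delta_j^{3/2}e^{-\beta h(n-j)}.$$

We have $(\rho\circ\varphi)^3\le e^{-9ah/4}\rho^3$ on $O$, and $\rho\circ\varphi_r\le C\rho$ everywhere for $0\le r\le h$. With (6) and the inequality $(x+y)^3\le e^{ah/4}x^3+Cy^3$ for $x,y\ge0$, this yields

$$\mu((n+1)h)\le e^{-2ah}\mu(nh)+Cr_n+C\Delta_n^{3/2},\qquad\sup_{[nh,(n+1)h]}\mu\le C\big(\mu(nh)+\Delta_n^{3/2}\big).$$

Iterate the first inequality, using $\beta<2a$. Then compare the sums with integrals, using $\Delta_j\asymp\varepsilon(jh)$. ∎

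Choose an orthonormal eigenbasis of each $H_z$, $z\in\mathcal M$, and let $i$ index all these eigenvectors $e_i$. Write $z_i$ for the corresponding minimum, $a_i$ for the eigenvalue, and $w_i=w_{z_i}$. Put
$$f_i(x)=\chi_{z_i}(x)\,\langle x-z_i,e_i\rangle^2,\qquad v_i=\mathbb Ef_i.$$
The following estimates hold on all of $\mathbb R^d$, by Taylor expansion near $\mathcal M$ and trivially elsewhere:

$$\nabla g\cdot\nabla f_i=2a_if_i+O(\rho^3),\qquad Lf_i=2\chi_{z_i}+O(\rho),\qquad|\nabla g|^2=\sum_ia_i^2f_i+O(\rho^3).$$

By (11) and (12),

$$v_i'=-2a_iv_i+2w_i\varepsilon+O(\mu+\varepsilon\sqrt\tau),\qquad\nu\varepsilon=\sum_ia_i^2v_i+O(\mu+\varepsilon\sqrt\tau). \tag{13}$$

From (7) and the definition of $\Psi$, for $0<\gamma<2a$,

$$\sum_i\frac{2w_ia_i^2}{2a_i-\gamma}=\nu+\Psi(\gamma)-\alpha m_T. \tag{14}$$

### B.3 Proofs of Theorems 2.7 and 2.8

*Proof of Theorem 2.7.* We must show that $-s^{-1}\log\tau(s)\to\min(\gamma_0,u)$. The first two steps do not use Assumption 2.6.

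**Step 1: $\tau(s)\ge ce^{-\gamma s}$ for $\gamma>u$.** Take a saddle $z$ with $u_z=u$. Apply Lemma A.3 with $\delta=\gamma-u$ and $Q\subset\{\chi_z=1\}$. For large $n_0$, the density of $\theta_{t_{n_0}}$ is bounded below on $Q$, and the independent event $\bigcap_{n\ge n_0}\mathcal G_n$ has positive probability. So $\mathbb P(\theta_{t_n}\in Q)\ge ce^{-\gamma hn}$. By (12), this probability is at most $C\tau(nh)$. Since $\tau$ is monotone, the bound extends to all $s$.

**Step 2: $\tau(s)\ge ce^{-\gamma s}$ for $\gamma_0<\gamma<2a$.** For $z\in\mathcal M$, define the positive definite form

$$\sigma_z(x)=\sum_{i:\,z_i=z}\frac{a_i^2}{2a_i-\gamma}\langle x-z,e_i\rangle^2 .$$

Then $\nabla g\cdot\nabla\sigma_z=\gamma\sigma_z+|\nabla g|^2+O(|x-z|^3)$. Given $\delta>0$, choose $\sigma_*>0$ so small that the sets $\{\sigma_z\le\sigma_*\}$ are disjoint and the error is at most $\delta|\nabla g|^2$ on them.

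Let $\zeta$ be smooth, concave and nondecreasing, equal to the identity near $0$, and constant on $[\sigma_*,\infty)$. Set $f=\zeta(\sigma_z)$ on $\{\sigma_z\le\sigma_*\}$, and $f=\zeta(\sigma_*)$ elsewhere. Since $0\le\zeta'\le1$ and $y\zeta'(y)\le\zeta(y)$,
$$\nabla g\cdot\nabla f\le\gamma f+(1+\delta)|\nabla g|^2\quad\text{on }\mathbb R^d.$$
Also, $\mathbb E[Lf]$ converges to the left side of (14). So (11) gives

$$(\mathbb Ef)'\ge-\gamma\,\mathbb Ef+\varepsilon\,\big(\Psi(\gamma)-\alpha m_T-\delta\nu+o(1)\big).$$

For small $\delta$ the bracket is eventually positive. As $\mathbb Ef>0$, it follows that $\mathbb Ef\ge ce^{-\gamma s}$. Finally $f\le C\rho^2$, so $\mathbb Ef\le C\tau$ by (12).

**Step 3: $\tau(s)\le Ce^{-\gamma s}$ for $0<\gamma<\min(\gamma_0,u)$.** Let $V=\sum_ia_i^2v_i/(2a_i-\gamma)\ge0$. By (13) and (14),

$$V'+\gamma V=-\big(\alpha m_T-\Psi(\gamma)\big)\varepsilon+O(\mu+\varepsilon\sqrt\tau),$$

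and $\alpha m_T-\Psi(\gamma)>0$. Multiply by $e^{\gamma s}$ and integrate. Lemma B.2 with $\gamma<\beta<\min(u,2a)$ and Fubini's theorem give

$$\int_{s_0}^Se^{\gamma s}\varepsilon\,ds\le C+C\int_{s_0}^Se^{\gamma s}\varepsilon\,(\sqrt\varepsilon+\sqrt\tau)\,ds,$$

with $C$ independent of $S$. Since $\varepsilon,\tau\to0$, the tail of the last integral is absorbed by the left side. Hence $\int_{s_0}^\infty e^{\gamma s}\varepsilon\,ds<\infty$, which implies $\tau(s)\le Ce^{-\gamma s}$. ∎

*Proof of Theorem 2.8.* Choose $\beta$ with $\gamma_0<\beta<\min(u,2a,3\gamma_0/2)$. Step 3 above, (12) and Lemma B.2 give $\mu+\varepsilon\sqrt\tau=O(e^{-\beta s})$. Eliminating $\varepsilon$ from (13) gives

$$v'=Bv+O(e^{-\beta s}),\qquad B_{ik}=-2a_i\mathbf 1_{\{i=k\}}+2w_ia_k^2/\nu .$$

The off-diagonal entries of $B$ are positive. By (4) and (14), the positive vector $v_i^*=2w_i/(2a_i-\gamma_0)$ satisfies $\sum_ia_i^2v_i^*=\nu$ and $Bv^*=-\gamma_0v^*$. By the Perron–Frobenius theorem, $-\gamma_0$ is a simple eigenvalue and all others have smaller real part.

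Variation of constants now gives $e^{\gamma_0s}v=c_*v^*+O(e^{-\delta s})$ for some $c_*\ge0$ and $\delta>0$. By (13),
$$\varepsilon(s)=c_*e^{-\gamma_0s}+O(e^{-(\gamma_0+\delta)s}).$$
Step 2 above excludes $c_*=0$. Therefore $(T-t)\lambda_t=\tau/\varepsilon\to1/\gamma_0$.

For the profile, fix $\ell>0$ and let $t'$ be the time corresponding to $s-\ell$. The event $\mathcal A=\{\theta_{t'}\in O_z\}$ differs from $\{\theta_T=z\}$ by an event of probability $o(1)$. Write $\tau=\tau(s)$. On $\mathcal A$, (12) and Grönwall's inequality give $\sup_{[t',t]}|\theta_r-z|=O_{\mathbb P}(\sqrt\tau)$. Linearizing $\nabla g$ at $z$, we obtain on $\mathcal A$

$$\theta_t-z=e^{-\ell H_z}(\theta_{t'}-z)+\sqrt2\int_{t'}^te^{-(s-s(r))H_z}\,dW_r+O_{\mathbb P}(\tau).$$

By (12), the first term has second moment on $\mathcal A$ at most $Ce^{-(2a-\gamma_0)\ell}\tau$, with $C$ independent of $\ell$. The second term is a centred Gaussian independent of $\mathcal A$. Its covariance divided by $\tau$ is

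$$\frac2\tau\int_0^\ell e^{-2rH_z}\varepsilon(s-r)\,dr\ \longrightarrow\ 2\gamma_0\int_0^\ell e^{-r(2H_z-\gamma_0I)}\,dr\qquad(s\to\infty).$$

Divide the expansion of $\theta_t-z$ by $\sqrt\tau$, let $s\to\infty$, and then let $\ell\to\infty$. The limit is the centred Gaussian with covariance $2\gamma_0(2H_z-\gamma_0I)^{-1}$, as claimed. ∎
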